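# Loss of Efficiency for Random Dot Product Graphs under a Repeated One-step Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-step estimator of Xie and Xu applies one Fisher scoring update to every vertex of a random dot product graph, and it is efficient. We ask how many times the update can be repeated. Let $N=n\rho_n$ be the order of the degrees. We show that the smallest eigenvalue of the Jacobian of the update at the local maximum likelihood estimator is $-1-\lambda_n/N$, and we find the limit $\lambda$ of $\lambda_n$. In sparse graphs $\lambda$ is a statistical curvature, and it is positive exactly when the one-step procedure improves on the Laplacian spectral embedding. The iterates are then efficient for $N\log N/(2\lambda)$ steps. From a generic spectral start they lose efficiency at that time and lose consistency after twice as many steps. The unperturbed adjacency spectral embedding also leads to inconsistency, in almost every sparse rank-deficient block model of rank at least two. In dense graphs $\lambda$ is in general random, and the probability of stability can have a limit strictly between zero and one. Halving every step after the first restores geometric convergence.

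*Keywords:* Fisher scoring; Latent position estimation; Local efficiency; Period-two oscillation; Statistical curvature.

## 1 Introduction

Many methods for network data start by representing each vertex as a point in Euclidean space. The random dot product graph (Young and Scheinerman, 2007) is the standard model for this step. Its latent positions are usually estimated by the adjacency spectral embedding (ASE) or the Laplacian spectral embedding (LSE), whose rows are asymptotically normal (Athreya et al., 2016; Tang and Priebe, 2018).

Xie and Xu (2023) showed that one Fisher scoring update, applied to all vertices simultaneously, gives each row the covariance that would be attainable if the other rows were known. Xie (2024) extended the analysis to logarithmic degrees, and Wu and Xie (2022) obtained the same covariance from a surrogate likelihood.

It is tempting to repeat the update. Xie and Xu (2023, Remark 4 and Section 6) note that a fixed number of repetitions preserves efficiency in dense graphs. They suggest iterating to a local maximum likelihood estimator, possibly with regularization and backtracking. Lee and Xie (2026) iterate such an update in a model with vertex covariates, and their Theorem 4.2 gives an efficient expansion of the iterates in nearly dense graphs. Neither statement tracks the dependence on the number of iterations. This leaves a basic question: *can more steps make the estimator worse, and if so, after how many?*

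We show that they can, and we find the number with its sharp constant, for degrees growing like any power of $n$. In sparse graphs the local maximum likelihood estimator repels the iteration whenever the first step improves on the LSE. The iterates oscillate around it with an amplitude that starts at relative size $1/N$ and grows by a factor $1+\lambda/N$ per step. In dense graphs the sign of the growth rate can depend on the sample, even in the limit. For a two-block example of Xie and Xu, the limiting probability of stability is about $0.12$.

Several ingredients have precedents. The connection between the rate of Fisher scoring and the curvature of Efron (1975) is classical (Smyth, 1987; see also Osborne, 1992). In regular models of fixed dimension, however, the local contraction factor tends to zero, so scoring becomes more stable as the sample grows. Period doubling is known for gradient descent on matrix factorizations when the step size crosses a threshold (Chen and Bruna, 2023; Moon, 2026). Here a symmetry puts the full scoring step exactly at the threshold, and sampling noise decides the outcome. Our proof uses the idea of a centre manifold reduction (Carr, 1981), with estimates that are uniform in $n$.

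Section 2 gives the background and a motivating identity. Section 3 contains the main results. Section 4 treats the unperturbed ASE, Section 5 gives two examples, and Section 6 is a discussion. Proofs are in the appendices.

**Notations:** We write $|\cdot|$ for the Euclidean norm of a vector or a $d\times d$ matrix. For an $n\times d$ matrix, $\|\cdot\|_{\rm F}$ is the Frobenius norm and $\|\cdot\|_{2\to\infty}$ is the largest row norm. The letters $W$, $S$ and $\Omega$ denote orthogonal, symmetric and antisymmetric $d\times d$ matrices. "Whp" means with probability tending to one.

## 2 Preliminaries

### 2.1 Background on the one-step procedure

Let $X=[x_1,\dots,x_n]^T$. The adjacency matrix $A$ is symmetric and hollow, with independent entries $A_{ij}\sim{\rm Bernoulli}(\rho_nx_i^Tx_j)$ for $i<j$. Put $N=n\rho_n$. We assume the following throughout.

* The dimension $d$ is fixed. The $x_i$ are deterministic points of a compact set $\mathcal X$ on which $\delta\le x^Ty\le1-\delta$, for some $\delta>0$.
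* Their empirical distribution converges weakly to $F$, and $\Delta=\int xx^TF(dx)$ is nonsingular.
* Either $\rho_n\equiv1$ (*dense regime*), or $\rho_n\to0$ and $N\ge n^{\epsilon_0}$ for some $\epsilon_0>0$ (*sparse regime*). Let $\rho=\lim\rho_n$.

Inside integrals we abbreviate
$$p=x^Ty,\quad v=p(1-\rho p),\quad w=1/v,\quad \dot w=dw/dp,\quad s=x^TSy,\quad s'=x^TS'y,$$
and $\iint$ is taken with respect to $F(dx)F(dy)$. The Fisher information and the ASE covariance are
$$G(x)=\int w\,yy^TF(dy),\qquad \Sigma(x)=\Delta^{-1}\Big\{\int v\,yy^TF(dy)\Big\}\Delta^{-1}.$$

The update of Xie and Xu maps $Y=[y_1,\dots,y_n]^T$ to the matrix with rows
$$\mathcal T(Y)_i=y_i+\Big\{\sum_{j=1}^n\frac{y_jy_j^T}{y_i^Ty_j(1-y_i^Ty_j)}\Big\}^{-1}\sum_{j=1}^n\frac{(A_{ij}-y_i^Ty_j)y_j}{y_i^Ty_j(1-y_i^Ty_j)}.\tag{2.1}$$
It satisfies $\mathcal T(YW)=\mathcal T(Y)W$. Given an initial estimator $\tilde X$, let $\hat X^{(k)}=\mathcal T^k(\tilde X)$.

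We call an estimator $Y$ *efficient* if, for some $W=W_n$ and every fixed $i$,
$$\sqrt n(W^Ty_i-\rho_n^{1/2}x_i)\xrightarrow{\mathcal L}{\rm N}(0,G(x_i)^{-1}),\qquad \|YW-\rho_n^{1/2}X\|_{\rm F}^2\xrightarrow{P}\int{\rm tr}\,G(x)^{-1}F(dx).$$
These are the conclusions of Theorem 5 of Xie and Xu for $\hat X^{(1)}$. We use a row-wise version of their approximate linearization property.

**Definition.** The estimator $\tilde X$ is *admissible* if, for some $W$ and deterministic vectors with $|\zeta_{ij}|\lesssim1/n$,
$$\max_i\Big|W^T\tilde x_i-\rho_n^{1/2}x_i-\rho_n^{-1/2}\sum_j(A_{ij}-\rho_nx_i^Tx_j)\zeta_{ij}\Big|=O_P(\rho_n^{1/2}N^{-1+c})\quad\text{for every }c>0.$$

The fixed points of $\mathcal T$ are the stationary points of
$$\ell(Y)=\tfrac12\sum_{i,j}\{A_{ij}\log y_i^Ty_j+(1-A_{ij})\log(1-y_i^Ty_j)\}.$$
This is the log-likelihood with the diagonal terms retained, as they are in (2.1).

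**Proposition 1.** *The ASE is admissible. Whp, $\mathcal T$ has a fixed point $\hat X$ that is a strict local maximizer of $\ell$ up to orthogonal transformations, and $\hat X$ is efficient.*

### 2.2 Motivation: The update is a reflection

Row $i$ of (2.1) is a weighted regression of row $i$ of $A$ on $Y$. If $A$ is replaced by $\rho_nXX^T$ and $M$ is near the identity, then
$$\mathcal T(\rho_n^{1/2}XM)=\rho_n^{1/2}XM^{-T}.$$
This is the familiar invariance of alternating least squares. Taking $M=e^S$ gives a family of two-cycles through the truth, of dimension $d(d+1)/2$. Along this family an error changes sign and keeps its size.

First-order theory does not detect these directions, because an admissible estimator has almost no error along them. The long-run behavior of the iteration is decided by terms of order $1/N$.

## 3 Behavior of the Repeated One-step Procedure

Equip the symmetric matrices with the inner product $[S,S']=\iint wss'$. Define
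$$\psi_S(x,y)=\dot ws\,y-B_S(x)\,wy,\qquad B_S(x)=\Big\{\int\dot ws\,yy^TF(dy)\Big\}G(x)^{-1},$$
$$Q(S,S')=\iint v\,\psi_S^TG(x)^{-1}\psi_{S'}.$$
For fixed $x$, the function $\psi_S$ is the residual of $\dot wsy$ after regression on $wy$ in $L^2(vF)$. Thus $Q$ measures the part of the observed information that the score does not explain. For $d=1$, the ratio $Q(1,1)/[1,1]$ is a weighted mean of Efron's squared curvatures of the single-vertex models, scaled by $N$.

For a continuous symmetric kernel $g$, put
$$g^\perp=g-w\{f(x)^Ty+x^Tf(y)\},$$
where the continuous function $f$ is chosen so that $\int g^\perp y\,F(dy)=0$. Appendix B shows that $g^\perp$ exists and is unique on the support of $F\otimes F$. Let $\mathcal Z$ be the Gaussian process, linear in $g$, with
$$E\mathcal Z(g)=-\rho\int|x|^2g(x,x)F(dx),\qquad{\rm cov}\{\mathcal Z(g),\mathcal Z(g')\}=2\rho\iint vgg'.$$
It vanishes in the sparse regime. Define a self-adjoint operator $\Lambda$ by
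$$[S,\Lambda S']=4Q(S,S')-2\mathcal Z\{(\dot wss')^\perp\},\tag{3.1}$$
and let $\lambda$ be its largest eigenvalue.

**Theorem 1.** *There is a constant $\theta<1$ such that, whp, the Jacobian of $\mathcal T$ at $\hat X$ has real spectrum consisting of:*

1. *the eigenvalue $1$, with multiplicity $d(d-1)/2$;*
2. *$d(d+1)/2$ eigenvalues $-1-\lambda_{n,l}/N$, where $\lambda_{n,1}\ge\lambda_{n,2}\ge\cdots$ converge jointly in law to the eigenvalues of $\Lambda$;*
3. *eigenvalues in $[-\theta,\theta]$.*

Write $\lambda_n=\lambda_{n,1}$. To interpret the sign of its limit, let $\mu=\int yF(dy)$, $\tilde\Delta=\int yy^T/(\mu^Ty)\,F(dy)$, and
$$\Sigma_{\rm L}(x)=\tilde\Delta^{-1}\Big\{\int\frac{v\,yy^T}{(\mu^Ty)^2}F(dy)\Big\}\tilde\Delta^{-1}.$$
By Section 4 of Xie and Xu, the limiting covariance of the LSE exceeds that of its one-step counterpart by a matrix congruent to $\Sigma_{\rm L}(x)-G(x)^{-1}$.

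**Theorem 2.** *In the sparse regime $\Lambda$ is deterministic and positive semidefinite, and the following are equivalent:*

1. *$\lambda>0$;*
2. *the support of $F$ meets more than $d$ rays from the origin;*
3. *$\Sigma_{\rm L}(x)\ne G(x)^{-1}$ for some $x$ in the support.*

*If the support contains $d+1$ points, any $d$ of which are linearly independent, then $\ker\Lambda=\mathbb RI$.*

An unstable fixed point does not by itself show that a given orbit escapes, so we turn to the nonlinear iteration. Let $r_n\to0$ with $r_n=N^{-\gamma+o(1)}$ for some $\gamma\in[0,1)$. Put
$${\rm err}_k=N^{-1/2}\min_W\|\hat X^{(k)}W-\hat X\|_{\rm F},\qquad\tau_n=\inf\{k\ge1:{\rm err}_k>r_n\}.$$
Since $\|\hat X\|_{\rm F}^2\asymp N$, the quantity ${\rm err}_k$ is a relative error.

The *perturbed ASE* is $\hat X^{\rm ASE}(I+\Xi/N)$. Here $\Xi$ is a random symmetric matrix, independent of $A$, with any fixed density invariant under orthogonal conjugation. It is admissible and has the same first-order behavior as the ASE.

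**Theorem 3.** *(a) Let $\tilde X$ be admissible and $c>0$. Whp, the iterates up to time $\tau_n$ are well defined and*
$$\min_W\|\hat X^{(k)}W-\hat X\|_{2\to\infty}\le\rho_n^{1/2}N^{-1+c}\exp\{(\lambda_n+c)k/N\},\qquad1\le k\le\tau_n.$$
*Outside an event of vanishing probability, $\lambda_n\le-c$ implies that $\tau_n=\infty$ and that $\hat X^{(k)}$ converges to some $\hat XW$.*

*(b) If $\tilde X$ is the perturbed ASE, then*
$$\frac{(1-\gamma)N\log N}{\tau_n}-\max(\lambda_n,0)\xrightarrow{P}0.$$

Let ${\rm SSE}_k=\min_W\|\hat X^{(k)}W-\rho_n^{1/2}X\|_{\rm F}^2$.

**Corollary 1.** *For admissible $\tilde X$, the estimator $\hat X^{(k_n)}$ is efficient whenever $1\le k_n=o(N\log N)$. In the sparse regime with $\lambda>0$, the following also hold.*

*(a) If $t<1/(2\lambda)$, then $\hat X^{(k_n)}$ is efficient whenever $1\le k_n\le tN\log N$.*

*(b) If $1/(2\lambda)<t<1/\lambda$ and $\tilde X$ is the perturbed ASE, then ${\rm SSE}_{\lfloor tN\log N\rfloor}=N^{2\lambda t-1+o_P(1)}$.*

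*(c) If $t>1/\lambda$ and $\tilde X$ is the perturbed ASE, then $N^{-1}\max_{k\le tN\log N}{\rm SSE}_k$ is bounded away from zero in probability. The maximum is over the iterates that are defined.*

In case (c) the error is at least of the order of the error of the estimator $0$.

**Proof sketch for Theorem 3.** The surface $\mathcal T(\hat Xe^{-S})$ passes through $\hat X$ and consists of two-cycles up to a relative error $O_P(1/N)$. Because $\mathcal T$ is holomorphic, the same bound holds for the derivatives of that error. The orbit is attracted to the surface, and along it
$$S_{k+1}=-(I+\Lambda/N)S_k+o(|S_k|/N).$$
The linear approximation therefore remains valid for as long as $S_k=o(1)$. The orbit starts at $|S_1|\asymp1/N$.

**Remark 1.** Vertex-wise backtracking, as used by Lee and Xie (2026), does not prevent the instability in the present model. Before time $\tau_n$, the negative Hessian of each single-vertex objective equals its Fisher information up to a factor $1+o_P(1)$, uniformly along the step. This follows from Lemma A.1(a) and the degree bound in Appendix A. The full step thus gains $1/2+o_P(1)$ times its linear prediction, and every Armijo rule with constant below $1/2$ accepts it.

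There is a simple remedy. It is the device of Heron's square root iteration, which averages $y$ with $a/y$.

**Theorem 4.** *Let $\tilde X$ be admissible, $Y^{(1)}=\mathcal T(\tilde X)$, and $Y^{(k+1)}=\{Y^{(k)}+\mathcal T(Y^{(k)})\}/2$. There is $\theta<1$ such that, for every $c>0$, whp some $W$ satisfies*
$$\|Y^{(k)}W-\hat X\|_{2\to\infty}\le\rho_n^{1/2}N^{-1+c}\theta^k\quad\text{for all }k\ge1.$$
*In particular, $Y^{(k_n)}$ is efficient for every sequence $k_n\ge1$.*

## 4 Application to the Adjacency Spectral Embedding

The perturbation in Theorem 3(b) only ensures that the start has a component in the most unstable direction. The ASE has its own offset of order $1/N$. A related bias appears in Tang, Cape and Priebe (2022). Define $g^\circ$ as we defined $g^\perp$, but with $1$ in place of $w$. Define the symmetric matrix $\xi$ by
$$[S,\xi]=\beta(S)+\tfrac12\mathcal Z\{(ws)^\circ\},$$
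where $\mathcal Z$ is the same process as in (3.1) and
$$\beta(S)=\iint\dot ws\,y^T\{v\Delta^{-1}-G(x)^{-1}\}y+\iint\{\dot ws\,x+wSx-\Delta^{-1}G(x)Sx\}^T\{v\Delta^{-1}-\Sigma(y)\}x.\tag{4.1}$$

**Theorem 5.** *Let $\tilde X$ be the ASE.*

*(a) Suppose that, almost surely, $\xi$ is not orthogonal to the top eigenspace of $\Lambda$. Then the conclusions of Theorem 3(b) and Corollary 1 hold without a perturbation.*

*(b) In the dense regime with $d=1$ and $F$ not a point mass, this condition holds, and $\lambda$ is a nondegenerate normal variable.*

*(c) In the sparse regime, let $F=\sum_{k=1}^K\pi_k\delta_{\nu_k}$ with $K>d\ge2$. For Lebesgue-almost every $(\pi,\nu)$, we have $\tau_n\asymp N\log N$ whp, and the conclusion of Corollary 1(c) holds for all large $t$.*

## 5 Examples

### 5.1 A sparse three-block model

Take positions $u(1,b)$, $u(1,0)$, $u(1,-b)$ with proportions $\pi,\pi_0,\pi$. Here $0<b<1$, $u^2(1+b^2)<1$ and $\pi_0=1-2\pi$. All expected degrees are asymptotic to $D=Nu^2$.

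Let $S$ have zero diagonal and unit off-diagonal entries. Each coordinate of $\psi_S(x,\cdot)$ is a multiple of $\phi=(1/\pi,-2/\pi_0,1/\pi)$. At $x=u(1,0)$,
$$\int v\phi^2\,dF=\frac{2u^2}{\pi\pi_0},\qquad\int v\phi\,\dot wsy\,dF=-(0,2ub^2)^T,\qquad G(x)={\rm diag}(1,2\pi b^2).$$
This block alone gives $Q(S,S)\ge\pi_0^2b^2$, while $[S,S]\le4\pi u^2b^2$. Hence $\lambda\ge\pi_0^2/(\pi u^2)$. With equal blocks and the perturbed ASE, efficiency is lost within $(3/2+o(1))D\log D$ steps and consistency within $(3+o(1))D\log D$ steps.

### 5.2 A dense two-block model

Let $d=1$ and $F=\pi_1\delta_{\nu_1}+\pi_2\delta_{\nu_2}$ with $\nu_1\ne\nu_2$. Put
$$t_{kl}=\frac{\nu_k\nu_l}{1-\nu_k\nu_l},\qquad\kappa=t_{11}-2t_{12}+t_{22}>0,\qquad\omega=\sum_{k,l}\frac1{\pi_k\pi_lt_{kl}}.$$
Let $\phi=(1/(\pi_1\nu_1),-1/(\pi_2\nu_2))$. Projection onto $\phi\otimes\phi$ gives $(\dot wp^2)^\perp=(\kappa/\omega)\,\phi\otimes\phi$, and projection onto $\phi$ gives
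$$Q=Q(1,1)=\sum_k\pi_k(t_{k1}-t_{k2})^2\frac{\pi_1\pi_2t_{k1}t_{k2}}{(\pi_1t_{k1}+\pi_2t_{k2})^2}.$$
By Theorems 3 and 5, the probability that the iterates from the ASE stay near $\hat X$ and converge tends to
$$P(\lambda<0)=\Phi\Big(-\frac{2Q\omega+\kappa/(\pi_1\pi_2)}{\kappa\sqrt{2\omega}}\Big)<\frac12,$$
where $\Phi$ is the standard normal distribution function. Otherwise they escape after order $n\log n$ steps. For the values $\nu=\pi=(0.6,0.4)$ considered by Xie and Xu, we have $\kappa\approx0.1214$, $\omega\approx64.14$ and $Q\approx0.00852$. The limit is $\Phi(-1.163)\approx0.12$.

## 6 Discussion

A few repetitions of the one-step procedure are harmless, but running it to convergence with full steps is not justified. The growth comes from using expected information. With observed single-vertex information, the computation leading to (B.3) gives eigenvalues exactly equal to $-1$, so the linearized oscillation neither grows nor decays.

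Some cases are not settled here. We do not describe the orbit after its relative error reaches constant order, and we do not decide stability when $\lambda=0$. In Theorem 5(c) the order of $\tau_n$ is proved for almost every model, but the sharp constant requires the explicit condition in part (a). Logarithmic degrees are not covered, and we make no claim that $\hat X$ is a global maximizer.

## Appendix A Technical Lemmas

Put $a_{ij}=A_{ij}/\rho_n$, $p_{ij}=x_i^Tx_j$ and $\varepsilon_{ij}=a_{ij}-p_{ij}$, so that $\varepsilon_{ii}=-|x_i|^2$. Outside limiting integrals, $v$ and $w$ are formed with $\rho_n$ in place of $\rho$. A subscript $ij$ means evaluation at $(x_i,x_j)$, and ${\rm av}=n^{-2}\sum_{i,j}$.

The rescaled map $T(Z)=\rho_n^{-1/2}\mathcal T(\rho_n^{1/2}Z)$ has rows $z_i+G_i(Z)^{-1}\Psi_i(Z)$, where
$$G_i(Z)=\frac1n\sum_jw(z_i^Tz_j)z_jz_j^T,\qquad\Psi_i(Z)=\frac1n\sum_jw(z_i^Tz_j)(a_{ij}-z_i^Tz_j)z_j.$$
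Let $G_i=G_i(X)$. A *linear array* has rows $L(\alpha)_i=n^{-1}\sum_j\varepsilon_{ij}\alpha_{ij}$, with bounded deterministic coefficients. Thus $T(X)=X+U$, where $U$ is the linear array with coefficients $w_{ij}G_i^{-1}x_j$.

For an array $H$ with rows $h_i$, let $\|H\|_q=(n^{-1}\sum_i|h_i|^q)^{1/q}$ and $\|H\|_\infty=\max_i|h_i|$. Write $H=\mathcal O(b_n)$ if $\|H\|_q=O_P(b_n)$ for every finite $q$. Since $\|H\|_\infty\le n^{1/q}\|H\|_q$, this implies $\|H\|_\infty=O_P(b_nN^c)$ for every $c>0$. Unless stated otherwise, $2\le q<\infty$.

By Chernoff's bound, whp all degrees are at most $2N$. Pathwise estimates are made on this event. On it, the matrices $((1+a_{ij})/n)$ and $(|\varepsilon_{ij}|/n)$ have operator norm at most $3$ for every $\|\cdot\|_q$, $1\le q\le\infty$.

**Lemma A.1.** *For bounded deterministic complex scalars $\alpha_{ij},\beta_{ij}$:*

*(a) $E|L(\alpha)_i|^q\lesssim N^{-q/2}$.*

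*(b) The $q$th absolute moments of $n^{-1}\sum_j\beta_{ij}L(\alpha)_j$ and of $n^{-1}\sum_j\varepsilon_{ij}\beta_{ij}L(\alpha)_j$ are $\lesssim N^{-q}$.*

*(c) The matrix $(\varepsilon_{ij}\alpha_{ij}/n)$ has operator norm $o_P(1)$ for $\|\cdot\|_q$.*

*(d) $(N/n)\sum_iL(\alpha)_iL(\beta)_i={\rm av}(v_{ij}\alpha_{ij}\beta_{ij})+o_P(1)$.*

*Proof.* Diagonal entries contribute $O(1/n)$ to each $L(\alpha)_i$ and are negligible in all four claims. For $i\ne j$, we have ${\rm var}(\varepsilon_{ij})=v_{ij}/\rho_n$ and $E|\varepsilon_{ij}|^q\lesssim\rho_n^{1-q}$. Rosenthal's (1970) inequality gives
$$E\Big|\sum_{i<j}c_{ij}\varepsilon_{ij}\Big|^q\lesssim\Big(\rho_n^{-1}\sum|c_{ij}|^2\Big)^{q/2}+\rho_n^{1-q}\sum|c_{ij}|^q.$$
This proves (a) and the first half of (b).

For the second half, split $L(\alpha)_j=\varepsilon_{ij}\alpha_{ji}/n+L_j^{(i)}$ for $j\ne i$. The first pieces contribute at most
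$$Cn^{-2}\sum_j\varepsilon_{ij}^2\le CN^{-1}(2+|L(1)_i|).$$
The $L_j^{(i)}$ are independent of row $i$. Conditioning on them, Rosenthal's and Jensen's inequalities bound the $q$th moment of their contribution by $CN^{-q/2}\max_jE|L_j^{(i)}|^q\lesssim N^{-q}$.

In (c), the matrix is a sum of independent terms, one per pair, whose norms and total variance parameter are $O(1/N)$. Matrix Bernstein (Tropp, 2012) bounds its spectral norm by $O_P(\sqrt{\log n/N})$. Riesz–Thorin interpolation with its bounded $\infty$-norm proves the claim.

In (d), expand the left side as $Nn^{-3}\sum_{i,j,l}\varepsilon_{ij}\varepsilon_{il}\alpha_{ij}\beta_{il}$. The terms with $j=l$ have the stated mean up to $o(1)$, and total variance $O(1/(nN))$. The other terms are centered and orthogonal, apart from the exchange of $j$ and $l$. Their total variance is $O(1/n)$. ∎

Define
$$\langle H,H'\rangle=\frac1n\sum_ih_i^TG_ih_i',\qquad(\mathcal KH)_i=G_i^{-1}\frac1n\sum_jw_{ij}x_jx_i^Th_j.$$
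The norm $\|H\|_G=\langle H,H\rangle^{1/2}$ is uniformly equivalent to $\|H\|_2$. The operator $\mathcal K$ is self-adjoint, $\|\mathcal KH\|_\infty\le C_0\|H\|_G$, and $\mathcal K(XB)=XB^T$.

Let $\Pi_s$ and $\Pi_a$ be the orthogonal projections onto $\{XS\}$ and $\{X\Omega\}$. On these spaces $\mathcal K$ equals $1$ and $-1$, so they are orthogonal. Put $\Pi=\Pi_s+\Pi_a$. These projections are bounded for every $\|\cdot\|_q$, because $\|XB\|_q\asymp|B|$.

**Lemma A.2.** *There is $c_0\in(0,1)$ such that the spectrum of $\mathcal K$ on $\ker\Pi$ lies in $[-1+c_0,1-c_0]$. Put*
$$\|H\|_*=\|H\|_G+\frac{c_0}{2C_0}\|H\|_q\asymp\|H\|_q.$$
*In this norm, both $\mathcal K$ on $\ker\Pi$ and $(I-\mathcal K)/2$ on $\ker\Pi_a$ have norm at most $1-c_0/4$.*

*Proof.* Since $w\ge1$,
$$\langle H,H\rangle\pm\langle H,\mathcal KH\rangle=\tfrac12{\rm av}\{w_{ij}(h_i^Tx_j\pm x_i^Th_j)^2\}\ge\frac{\|HX^T\pm XH^T\|_{\rm F}^2}{2n^2}.$$
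Multiply the last matrix on the left by the Euclidean projection orthogonal to the columns of $X$. This bounds the right side below by a constant times $\min_B\|H-XB\|_2^2$, hence by $c_0\|(I-\Pi)H\|_G^2$. The first claim follows. On the two subspaces, respectively,
$$\|\mathcal KH\|_*\le(1-c_0/2)\|H\|_G,\qquad\|\tfrac12(I-\mathcal K)H\|_*\le(1-c_0/4)\|H\|_G+\frac{c_0}{4C_0}\|H\|_q.\qquad∎$$

From now on $\theta=1-c_0/8$.

**Lemma A.3.** *Whp, $T$ is holomorphic on a complex $\|\cdot\|_\infty$-ball of fixed radius about $X$. On that ball,*
$$\|DT(Z)H\|_q\lesssim\|H\|_q,\qquad\|D^2T(Z)[H,H']\|_q\lesssim\min\{\|H\|_\infty\|H'\|_q,\ \|H\|_{2q}\|H'\|_{2q}\},$$
$$\|DT(Z)+\mathcal K\|_{q\to q}\le C\|Z-X\|_\infty+o_P(1).$$

*Proof.* On a small ball, $w(z_i^Tz_j)$, its derivatives and $G_i(Z)^{-1}$ are bounded. Put $m_i(H)=n^{-1}\sum_j(1+a_{ij})(|h_i|+|h_j|)$. Row $i$ of $DT(Z)H$ is $O(m_i(H))$. Row $i$ of the second derivative is bounded by a constant times
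$$m_i(H)m_i(H')+n^{-1}\sum_j(1+a_{ij})(|h_i|+|h_j|)(|h_i'|+|h_j'|).$$
Hölder's inequality gives the first two bounds.

It now suffices to prove the third bound at $Z=X$. There,
$$G_i\{DT(X)H+\mathcal KH\}_i=\frac1n\sum_j\varepsilon_{ij}\{\dot w_{ij}x_j(x_j^Th_i+x_i^Th_j)+w_{ij}h_j\}-DG_i(X)[H]u_i.$$
Use Lemma A.1(c) for the terms in the sum that contain $h_j$. The remaining terms are small because linear arrays are $o_P(1)$ in $\|\cdot\|_\infty$. ∎

**Lemma A.4.** *Let $\mathbb B$ be a small fixed ball of complex symmetric matrices about $0$. Let $V(S)$ be a linear array whose coefficients are bounded and holomorphic on $2\mathbb B$. Then $T(Xe^S)=Xe^{-S}+U(S)$, where $U(S)$ is also such an array. Uniformly on $\mathbb B$,*
$$V(S)=\mathcal O(N^{-1/2}),\qquad T(Xe^S+V(S))-T(Xe^S)=\mathcal O(1/N).$$

*Proof.* Holomorphic functions satisfy $\sup_{\mathbb B}|f|^q\lesssim\int_{2\mathbb B}|f|^q$. Hence the moment bounds in Lemma A.1(a,b) also hold for suprema over $\mathbb B$.

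The map $T$ is linear in $a$. Write $T=T^p+T^\varepsilon$ accordingly. Row $i$ of $T^p(Z)$ is the solution $y_i$ of
$$\sum_jw(z_i^Tz_j)(p_{ij}-y_i^Tz_j)z_j=0.$$
At $Z=Xe^S$ it equals $e^{-S}x_i$, and every residual vanishes. This proves the first claim. It also gives
$$\{DT^p(Z)V\}_i=-G_i(Z)^{-1}n^{-1}\sum_jw(z_i^Tz_j)z_jy_i^TV_j.$$
Up to bounded deterministic factors, the entries of $DT^\varepsilon(Z)V$ are sums of terms
$$L(\alpha)_iV_i,\qquad L(\alpha)_i\,n^{-1}\sum_j\beta_{ij}V_j,\qquad n^{-1}\sum_j\varepsilon_{ij}\beta_{ij}V_j.$$
So $DT(Z)V=\mathcal O(1/N)$ by Lemma A.1. The Taylor remainder is $O(\|V\|_{2q}^2)$ by Lemma A.3. ∎

**Lemma A.5.** *Let $Z=X+E$ and $Y=X+E'$, where $E=L(\alpha)+\mathcal O(1/N)$ and $E'=L(\alpha')+\mathcal O(1/N)$. Put*
$$C_i=n^{-1}\sum_jv_{ij}\alpha_{ij}\alpha_{ij}^T,\qquad C_i'=n^{-1}\sum_jv_{ij}\alpha_{ij}\alpha_{ij}'^T.$$
*Let $\varphi_{ij}(z,z')$ be deterministic functions that are uniformly bounded, with their derivatives up to order three, within a fixed distance of $(x_i,x_j)$. Then*
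$$\begin{aligned}{\rm av}\{(a_{ij}-y_i^Tz_j)\varphi_{ij}(z_i,z_j)\}={}&{\rm av}\{(\varepsilon_{ij}-x_j^Te_i'-x_i^Te_j)\varphi_{ij}\}\\&+N^{-1}{\rm av}\{\nabla_1\varphi_{ij}^T(v_{ij}\alpha_{ij}-C_i'x_j)+\nabla_2\varphi_{ij}^T(v_{ij}\alpha_{ji}-C_jx_i)\}+o_P(1/N).\end{aligned}$$
*On the right, $\varphi_{ij}$ and its gradients are evaluated at $(x_i,x_j)$. If $L(\alpha)=L(\alpha')=U$, the term with factor $N^{-1}$ is zero.*

*Proof.* Write $a_{ij}-y_i^Tz_j=\varepsilon_{ij}-x_j^Te_i'-x_i^Te_j-e_j^Te_i'$, and expand $\varphi_{ij}$ to second order. By Hölder's inequality and Lemma A.1(a,b), each of the following contributes $O_P(N^{-3/2})$:

* terms of degree at least three in $(E,E')$, including the Taylor remainder;
* quadratic terms multiplied by $\varepsilon_{ij}$;
* quadratic terms with one factor from row $i$ and one from row $j$.

Besides the first average in the statement, four terms remain:
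$$\varepsilon_{ij}\nabla_1\varphi_{ij}^Te_i,\qquad\varepsilon_{ij}\nabla_2\varphi_{ij}^Te_j,\qquad-(x_j^Te_i')\nabla_1\varphi_{ij}^Te_i,\qquad-(x_i^Te_j)\nabla_2\varphi_{ij}^Te_j.$$
Replace $E,E'$ by their linear parts, at a cost $O_P(N^{-3/2})$, and apply Lemma A.1(d). For the array $U$, we have $v_{ij}\alpha_{ij}=G_i^{-1}x_j$ and $C_i=C_i'=G_i^{-1}$. ∎

## Appendix B Proofs of Proposition 1 and Theorems 1 and 2

### B.1 Proof of Proposition 1

Choose $q$ with $n^{1/q}\le N^{1/8}$. On the set $\{X+H:H\in\ker\Pi_a,\ \|H\|_*\le N^{-1/4}\}$, consider the map
$$Z\mapsto Z+\tfrac12(I-\Pi_a)\{T(Z)-Z\}.$$
By Lemmas A.2 and A.3 it is whp $\theta$-Lipschitz, and it moves $X$ by $O_P(N^{-1/2})$. It therefore has a unique fixed point $\hat Z$ in this set. The sets decrease in $q$, so any two large values of $q$ give the same point whp.

By symmetry, $\sum_iz_i^T\Omega\Psi_i(Z)=0$ for all $Z$ and $\Omega$. At the fixed point, $T(\hat Z)-\hat Z=X\Omega$ for some $\Omega$. The identity then gives $0=(1+o_P(1))\|X\Omega\|_G^2$. Hence $T(\hat Z)=\hat Z$.

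At $Z=X$ the identity gives $\Pi_aU=0$. By Lemma A.4, the contraction moves $X+U$ by $\mathcal O(1/N)$. Therefore
$$\hat Z=X+U+\mathcal O(1/N).\tag{B.1}$$
Put $\hat X=\rho_n^{1/2}\hat Z$. Its efficiency follows from (B.1), Lyapunov's theorem and Lemma A.1(d).

Let $J=DT(\hat Z)$, and let $\langle\cdot,\cdot\rangle_\wedge$ be the inner product formed with the $G_i(\hat Z)$. Since $\Psi$ is a positive multiple of the gradient of the rescaled $\ell$ and vanishes at $\hat Z$, the form $\langle H,(J-I)H'\rangle_\wedge$ is a positive multiple of the Hessian. Thus $J$ is self-adjoint for this inner product.

By Lemma A.3 and the min-max principle, the ordered eigenvalues of $J$ and $-\mathcal K$ differ by $o_P(1)$. Equivariance gives $J\hat Z\Omega=\hat Z\Omega$, which accounts for all eigenvalues near $1$. Exactly $d(d+1)/2$ eigenvalues are near $-1$, and the rest lie in $[-\theta,\theta]$. So the Hessian is negative definite transversally to the orbit $\{\hat ZW\}$.

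The construction of the fixed point also applies with $w\equiv1$. It gives
$$Z^\circ=X+L(\alpha^\circ)+\mathcal O(1/N),\qquad\alpha_{ij}^\circ=(X^TX/n)^{-1}x_j,\qquad aZ^\circ=Z^\circ Z^{\circ T}Z^\circ.$$
The columns of $Z^\circ$ span an invariant subspace of $a$, on which $a$ agrees with $Z^\circ Z^{\circ T}$ and has $d$ eigenvalues of order $n$. The spectral norm of $\varepsilon$ is $o_P(n)$, so these are the leading eigenvalues. Hence $\rho_n^{1/2}Z^\circ$ is the ASE up to an orthogonal matrix, and the ASE is admissible. ∎

### B.2 Proof of Theorem 1

**Step 1: approximate two-cycles.** Define
$$\Gamma(S)=T(\hat Ze^{-S}),\qquad R(S)=T(\Gamma(S))-\Gamma(-S).$$
Then $\Gamma(0)=\hat Z$ and $R(0)=0$. By (B.1) and Lemmas A.3 and A.4, uniformly on $\mathbb B$,
$$\Gamma(S)=T(Xe^{-S})+\mathcal O(1/N)=Xe^S+U(-S)+\mathcal O(1/N).$$
A second application gives $T(\Gamma(S))=T(Xe^S)+\mathcal O(1/N)$. Hence $R(S)=\mathcal O(1/N)$ uniformly.

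Let $\dot\Gamma=D\Gamma(0)$ and $\dot R=DR(0)$. Cauchy's estimates show that, on $\mathbb B/2$, the function $\Gamma(S)-Xe^S$ and its derivative are $o_P(1)$ in $\|\cdot\|_\infty$, and
$$\|\dot RS\|_q\le O_P(1/N)|S|,\qquad\|R(S)-\dot RS\|_q\le O_P(1/N)|S|^2.\tag{B.2}$$
Define an operator $\Lambda_n$ on symmetric matrices by $X\Lambda_nS=-N\Pi_s\dot RS$.

**Step 2: the eigenvalues.** We have $\dot\Gamma S=-J\hat ZS=XS+o_P(1)$ and $(J+I)\dot\Gamma S=\dot RS$. Let $P_-$ be the spectral projection of $J$ for its eigenvalues near $-1$. The spectral gap gives $\|(I-P_-)\dot\Gamma S\|_2=O_P(1/N)$.

So $S\mapsto P_-\dot\Gamma S$ is a bijection onto the range of $P_-$, and it is an isometry for $[\cdot,\cdot]$ up to $o_P(1)$. It pulls the quadratic form of $J+I$ back to
$$\langle\dot\Gamma S,\dot RS\rangle_\wedge+O_P(N^{-2})=-N^{-1}\{[S,\Lambda_nS]+o_P(1)\}.$$
Thus the $\lambda_{n,l}$ are within $o_P(1)$ of the eigenvalues of the symmetric part of $\Lambda_n$. It remains to prove that $\Lambda_n\to\Lambda$ in law.

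Let $D_S=(J+I)\hat ZS$ and $\hat\varepsilon_{ij}=a_{ij}-\hat z_i^T\hat z_j$. Differentiate $\Psi_i$ in the direction $\hat ZS$ and use $\Psi_i(\hat Z)=0$. This gives the exact identity
$$G_i(\hat Z)(D_S)_i=\frac2n\sum_j\hat\varepsilon_{ij}\,\dot w(\hat z_i^T\hat z_j)(\hat z_i^TS\hat z_j)\hat z_j.\tag{B.3}$$
Since $\dot RS=-JD_S$ and $J$ is self-adjoint,
$$[S',\Lambda_nS]=N\langle D_{S'},D_S\rangle_\wedge-N\langle\hat ZS',D_S\rangle_\wedge+o_P(1).\tag{B.4}$$

**Step 3: the curvature term.** By (B.1), Taylor expansion and Lemma A.1(a,b), the right side of (B.3) equals
$$\frac2n\sum_j(\varepsilon_{ij}-x_j^Tu_i)\dot w_{ij}s_{ij}x_j+\mathcal O(1/N).$$
The sum is a linear array whose coefficients are $2\psi_S(x_i,x_j)+o(1)$, uniformly. By Lemma A.1(d), the first term of (B.4) converges in probability to $4Q(S,S')$.

**Step 4: the Gaussian term.** Let $g=\dot wss'$. We seek vectors $f_i$ such that
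$$\varphi_{ij}(z,z')=g(z,z')-w(z^Tz')(f_i^Tz'+z^Tf_j)$$
satisfies $\sum_j\varphi_{ij}(x_i,x_j)x_j=0$ for all $i$. This is the equation $(I+\mathcal K)f=b$, where $b_i=G_i^{-1}n^{-1}\sum_jg_{ij}x_j$. Symmetry of $g$ gives $\Pi_ab=0$, so Lemma A.2 provides a solution with $\|f\|_2=O(1)$.

The formula $f=b-\mathcal Kf$ extends these solutions to a bounded equicontinuous family on $\mathcal X$. Every uniform limit point solves the equation that defines $g^\perp$. The difference of two possible kernels $g^\perp$ is orthogonal to itself in $L^2(vF\otimes F)$, which proves uniqueness. This argument applies to any continuous symmetric $g$, and also with $w\equiv1$.

By (B.3) and the equations $\Psi_i(\hat Z)=0$,
$$\langle\hat ZS',D_S\rangle_\wedge=2\,{\rm av}\{\hat\varepsilon_{ij}g(\hat z_i,\hat z_j)\}=2\,{\rm av}\{\hat\varepsilon_{ij}\varphi_{ij}(\hat z_i,\hat z_j)\}.$$
By Lemma A.5 and the choice of $f$, this equals $2\,{\rm av}(\varepsilon_{ij}\varphi_{ij})+o_P(1/N)$.

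The variable $N\,{\rm av}(\varepsilon_{ij}\varphi_{ij})$ is a sum of independent terms of size $O(1/n)$. Its mean is $-\rho_nn^{-1}\sum_i|x_i|^2\varphi_{ii}$ and its variance is $2\rho_n{\rm av}(v_{ij}\varphi_{ij}^2)+o(1)$. It converges in law to $\mathcal Z(g^\perp)$, jointly over finitely many kernels. This proves that $\Lambda_n\to\Lambda$. ∎

### B.3 Proof of Theorem 2

Here $w=1/p$ and $[S,\Lambda S]=4Q(S,S)\ge0$. For a vector $c$ with $c^Ty>0$ on the support, let $\mathcal V_c$ be the linear space of vectors $b$ for which some matrix $B$ satisfies
$$By=\frac{b^Ty}{c^Ty}\,y\quad\text{for all }y\text{ in the support}.$$
If the support lies on $d$ rays, these rays are linearly independent and the ratio is constant on each, so $\mathcal V_c=\mathbb R^d$. If it meets $d+1$ rays, a generic $b$ would give $B$ at least $d+1$ distinct eigenvalues, so $\mathcal V_c\ne\mathbb R^d$.

By the definition of $\psi_S$, we have $Q(S,S)=0$ if and only if $Sx\in\mathcal V_x$ for every $x$ in the support. As $S$ varies, $Sx$ ranges over $\mathbb R^d$. So statements 1 and 2 are equivalent.

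Next, expanding the square shows that
$$\Sigma_{\rm L}(x)-G(x)^{-1}=\int p\,mm^TF(dy),\qquad m=\frac{\tilde\Delta^{-1}y}{\mu^Ty}-\frac{G(x)^{-1}y}{x^Ty}.$$
This vanishes if and only if $x\in\mathcal V_\mu$. Indeed, any matrix $B$ that witnesses $x\in\mathcal V_\mu$ satisfies $BG(x)=\tilde\Delta$. The support spans $\mathbb R^d$, so statements 2 and 3 are equivalent.

Finally, a matrix with $d+1$ eigenvectors, any $d$ of which are independent, is scalar. Under the last hypothesis, $Q(S,S)=0$ therefore forces each $B$ to be scalar. Then $Sx$ is parallel to $x$ throughout the support, so $S$ is scalar too. Conversely, $Q(I,I)=0$. ∎

## Appendix C Proofs of Theorems 3 and 4 and Corollary 1

**Lemma C.1.** *Let $b_n\to0$. Whp, for all real $S,Y$ with $|S|,\|Y\|_q\le b_n$, one can write*
$$\Gamma(S)+Y=\{\Gamma(S+\sigma)+H\}e^\Omega,$$
*where $\sigma$ is symmetric, $H\in\ker\Pi$, $|\sigma|+|\Omega|\lesssim\|Y\|_q$, and*
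$$\|H+X(\sigma+\Omega)-Y\|_q\le o_P(1)\|Y\|_q.$$
*The same holds with $\sigma=0$ and $H\in\ker\Pi_a$.*

*Proof.* Define $H$ by the first display and put $\mathcal E(\sigma,\Omega)=H+X(\sigma+\Omega)-Y$. Then $\mathcal E(0,0)=0$. By Step 1 of Section B.2, its derivative is $o_P(1)$ on the ball $|\sigma|+|\Omega|\le C\|Y\|_q$.

The condition $\Pi H=0$ reads $X(\sigma+\Omega)=\Pi Y+\Pi\mathcal E(\sigma,\Omega)$. For large $C$, the contraction principle solves it in this ball. For the last assertion, fix $\sigma=0$ and use $\Pi_a$ in place of $\Pi$. ∎

In the rest of this appendix, $|S|$ denotes the equivalent norm $[S,S]^{1/2}$.

**Lemma C.2.** *Let $\Lambda$ be a fixed self-adjoint operator with largest eigenvalue $\lambda$. Let $M$ be fixed, $N\to\infty$ and $0<\eta\to0$. Suppose that $h_k\ge0$ and, for $1\le k<\bar\tau$,*
$$h_{k+1}\le\theta h_k+M|S_k|/N,\qquad|S_{k+1}+(I+\Lambda/N)S_k|\le\eta(h_k+|S_k|/N).\tag{C.1}$$
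*Then, uniformly for $k\le\bar\tau$,*
$$|S_k|+h_k\lesssim(|S_1|+h_1)e^{(\lambda+o(1))k/N}.$$
*Suppose also that $h_1=O(1/N)$ and $NS_1\to\xi\ne0$. Let $\lambda_\xi$ be the largest eigenvalue whose eigenspace is not orthogonal to $\xi$. Then $|S_k|\gtrsim N^{-1}e^{(\lambda_\xi-o(1))k/N}$ in the same range.*

*Proof.* By (C.1), the quantity $|S_k|+\eta^{1/2}h_k$ is multiplied by at most $1+(\lambda+\eta+M\eta^{1/2})/N$ at each step. This bounds $|S_k|$. Summing the first recursion then bounds $h_k$.

Let $P$ project onto the eigenvalues at least $\lambda_\xi$. The other eigenvalues are at most $\lambda_\xi-g$ for some $g>0$. Put
$$m_k=|PS_k|-\eta^{1/3}|(I-P)S_k|-\eta^{2/3}h_k,\qquad b=1+(\lambda_\xi-2\eta-M\eta^{2/3})/N.$$
Then (C.1) gives
$$m_{k+1}\ge b|PS_k|-\eta^{1/3}\Big(1+\frac{\lambda_\xi-g+2\eta^{2/3}+M\eta^{1/3}}N\Big)|(I-P)S_k|-\eta^{2/3}(\theta+2\eta^{1/3})h_k.$$
For large $N$ and small $\eta$, this is at least $bm_k$. Since $Nm_1\to|P\xi|>0$, the lower bound follows. ∎

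**Proof of Theorem 3.** Fix a small $c<(1-\gamma)/4$ and choose $q$ with $n^{1/q}\le N^c$. Let $Z^{(k)}$ be the rescaled iterates, after the initial alignment. By admissibility, (B.1) and Lemmas A.3 and A.4,
$$Z^{(1)}-\hat Z=\mathcal O(N^{-1+c}).$$
For the ASE and the perturbed ASE, this improves to $\mathcal O(1/N)$.

Only finitely many $O_P$ and $o_P$ bounds are used below, and none depends on $k$. By tightness and Skorokhod's representation along subsequences, we may treat them as ordinary $O$ and $o$ bounds. We may also assume that $\Lambda_n\to\Lambda$ and $\lambda_n\to\lambda$.

We construct inductively a representation
$$Z^{(k)}=\{\Gamma(S_k)+H_k\}W_k,\qquad H_k\in\ker\Pi,\qquad h_k=\|H_k\|_*.$$
Lemma C.1 at $S=0$ starts the induction, with $|S_1|+h_1\lesssim\|Z^{(1)}-\hat Z\|_q$. Let $\bar\tau$ be the first $k$ with $|S_k|>C_1r_n$, where $C_1$ is a large constant.

Suppose $k<\bar\tau$ and $h_k\lesssim N^{-1+c}$, so that $\|H_k\|_\infty=o(r_n)$. By Lemma A.3 and (B.2),
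$$T\{\Gamma(S_k)+H_k\}=\Gamma(-S_k)+Y_k,\qquad Y_k=\dot RS_k-\mathcal KH_k+o(h_k+|S_k|/N)$$
in $\|\cdot\|_q$. Apply Lemma C.1 and project with $\Pi_s$ and $I-\Pi$. Since $\mathcal KH_k\in\ker\Pi$, Lemma A.2 and the definition of $\Lambda_n$ give (C.1). The first inequality of (C.1) preserves the bound on $h_k$ with a constant independent of $k$. This completes the induction, and $|S_k|\lesssim r_n$ for $k\le\bar\tau$.

We have $\Gamma(S)=\hat Z+XS+o(|S|)$ for $S=o(1)$. Therefore, for some $c_1>0$,
$$c_1|S_k|-Ch_k\le n^{-1}\|Z^{(k)}Z^{(k)T}-\hat Z\hat Z^T\|_{\rm F}\lesssim{\rm err}_k\lesssim|S_k|+h_k.\tag{C.2}$$
So $\tau_n\le\bar\tau$ when $C_1$ is large. Also $\|Z^{(k)}W_k^T-\hat Z\|_\infty\lesssim|S_k|+N^ch_k$. Lemma C.2 now gives the inequality in (a), since $c$ is arbitrarily small. If $\lambda<0$, the bound stays below $r_n$ and decays geometrically. The increments of $W_k$ are $O(\|Y_k\|_q)$ and hence summable, so the iterates converge.

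For (b), Lemma C.1 gives
$$X(NS_1)=N\Pi_s(Z^{(1)}-\hat Z)+o_P(1).\tag{C.3}$$
After alignment, $\Xi$ has the same law and is still independent of $A$. By Lemma A.3, the perturbation changes $Z^{(1)}$ by $-X\Xi/N+o_P(1/N)$. Every subsequential limit of $NS_1$ thus has the form $\xi_0-\Xi$, where $\Xi$ is independent of $(\xi_0,\Lambda)$. Since $\Xi$ has a density, this limit almost surely has a component in the top eigenspace.

Both bounds of Lemma C.2 therefore hold with rate $\lambda$. The upper bound and (C.2) give
$$\limsup\,(1-\gamma)N\log N/\tau_n\le\max(\lambda,0).$$
If $\lambda>0$, the lower bound and $|S_k|\lesssim r_n$ give the reverse inequality. ∎

**Proof of Corollary 1.** For the efficiency claims take $r_n=N^{-1/2}$. Theorem 3(a), with $c$ small, gives $\tau_n>k_n$ whp and $\min_W\|\hat X^{(k_n)}W-\hat X\|_{2\to\infty}=o_P(n^{-1/2})$. Now apply Proposition 1.

For (b) take $r_n=1/\log N$ and $k=\lfloor tN\log N\rfloor$, which is below $\tau_n$ whp. Lemma C.2 gives $|S_k|=N^{\lambda t-1+o_P(1)}$, while $h_k=O_P(1/N)$. Use (C.2) and
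$$|{\rm SSE}_k^{1/2}-N^{1/2}{\rm err}_k|\le\|\hat X-\rho_n^{1/2}X\|_{\rm F}=O_P(1).$$

If (c) failed, then along a subsequence some $r_n\to0$ with $r_n\ge1/\log N$ would satisfy $\liminf P(\tau_n>tN\log N)>0$. This contradicts Theorem 3(b) with $\gamma=0$. ∎

**Proof of Theorem 4.** Choose $c$ small and $q$ with $n^{1/q}\le N^c$. Use the last assertion of Lemma C.1 to write the rescaled iterates as $(\hat Z+H_k)W_k$, with $H_k\in\ker\Pi_a$ and $\|H_1\|_*=O_P(N^{-1+c})$. By Lemma A.3,
$$H_{k+1}=\tfrac12(I-\mathcal K)H_k+o_P(1)\|H_k\|_*$$
uniformly, as long as $\|H_k\|_*\le\|H_1\|_*$. Lemma A.2 gives $\|H_{k+1}\|_*\le\theta\|H_k\|_*$ for all $k$. The increments of $W_k$ are $O(\|H_k\|_*)$, so $W_k$ converges at the same rate. Passing to $\|\cdot\|_\infty$ costs a factor $N^c$, and $c$ is arbitrary. ∎

## Appendix D Proof of Theorem 5

**Part (a).** By the proof of Theorem 3, it suffices to show that $(\Lambda_n,NS_1)\to(\Lambda,\xi)$ in law. Fix $S$, put $g=ws$, and define
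$$m(Z)=\langle XS,Z-X\rangle={\rm av}\{g_{ij}x_j^T(z_i-x_i)\}.$$
We apply Lemma A.5 three times. In each case its left side vanishes by a normal equation.

First take $Y=Z=\hat Z$ and $\varphi_{ij}(z,z')=w(z^Tz')x_i^TSz'$. This gives
$$2m(\hat Z)={\rm av}(\varepsilon g)+o_P(1/N).$$

Next take the same $\varphi_{ij}$, with $Z=Z^\circ$ and $Y=Z^{(1)}=X+U+\mathcal O(1/N)$. Here $C_i'=G_i^{-1}$ and $C_j=\Sigma(x_j)+o(1)$. Hence
$$m(Z^{(1)})+m(Z^\circ)={\rm av}(\varepsilon g)+\beta_1/N+o_P(1/N),$$
where $\beta_1$ is (4.1) without the term $-\Delta^{-1}G(x)Sx$.

Finally take $Y=Z=Z^\circ$ and $\varphi_{ij}(z,z')=f_i^Tz'$. Choose $f$ as in Step 4 of Section B.2, with $w\equiv1$, so that $g_{ij}^\circ=g_{ij}-f_i^Tx_j-x_i^Tf_j$ satisfies $\sum_jg_{ij}^\circ x_j=0$. Symmetrizing in $i$ and $j$ gives
$$m(Z^\circ)=\tfrac12{\rm av}\{\varepsilon(g-g^\circ)\}+\beta_2/N+o_P(1/N),\qquad\beta_2=\iint f(x)^T\{v\Delta^{-1}-\Sigma(y)\}x,$$
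where $f$ is a limit point as in that step. Its normal equation shows that $f(x)=\Delta^{-1}G(x)Sx+Bx$ for a constant matrix $B$. The part $Bx$ contributes nothing to $\beta_2$, because
$$\int\Sigma(y)F(dy)=\Delta^{-1}\Big(\iint v\,xx^T\Big)\Delta^{-1}.$$

So $\beta_1-\beta_2=\beta(S)$, and
$$N\{m(Z^{(1)})-m(\hat Z)\}=\beta(S)+\tfrac N2{\rm av}(\varepsilon g^\circ)+o_P(1).$$
Equation (C.3) and the joint central limit theorem in Step 4 complete the proof.

**Part (b).** Choose a continuous $\phi$ with $\int\phi x\,dF=0$ and $\int\phi x^2dF\ne0$. This is possible because $F$ is not a point mass. The kernel $\phi\otimes\phi$ is orthogonal in $L^2(F\otimes F)$ to every $f(x)y+xf(y)$. We have $wp=1/(1-p)$ and $v\dot wp^2=p/(1-p)-2p$. Therefore
$$\iint(wp)^\circ\,\phi\otimes\phi=\sum_{k\ge0}\Big(\int\phi x^kdF\Big)^2>0,\qquad\iint v(\dot wp^2)^\perp\,\phi\otimes\phi=\sum_{k\ge2}\Big(\int\phi x^kdF\Big)^2>0.$$
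Both residual kernels are nonzero, so $\xi$ and $\lambda$ are nondegenerate normal variables.

**Part (c).** By Theorem 2, $\ker\Lambda=\mathbb RI$ for almost every parameter. It suffices to show that $\xi\notin\mathbb RI$ almost everywhere. For then $\lambda_\xi>0$, and Lemma C.2 gives
$$\frac{1-\gamma-o_P(1)}{\lambda}\le\frac{\tau_n}{N\log N}\le\frac{1-\gamma+o_P(1)}{\lambda_\xi}.$$
The proof of Corollary 1(c) then applies for $t>1/\lambda_\xi$.

Since $[S,I]=\mu^TS\mu$, the relation $\xi\in\mathbb RI$ implies
$$\beta(S_0)|\mu|^2-\beta(I)\,\mu^TS_0\mu=0\tag{D.1}$$
for every fixed $S_0$. The left side is a rational function of $(\pi,\nu)$. We need only find one $S_0$ and one parameter at which it is defined and nonzero.

Take nearly orthonormal vectors $b_1,\dots,b_d$ with positive inner products, and let $b_1^*,\dots,b_d^*$ be the dual basis. Put $K-d+1\ge2$ distinct atoms on the ray of $b_1$ and one atom on each other ray, all of norm less than one. Write points of ray $k$ as $tb_k$, and let $m_{rk}$ be the integral of $t^r$ over that ray under $F$. Then
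$$\Delta^{-1}=\sum_k\frac{b_k^*b_k^{*T}}{m_{2k}},\qquad G(x)^{-1}=\sum_k\frac{x^Tb_k}{m_{1k}}b_k^*b_k^{*T},\qquad\Sigma(y)=\sum_k\frac{(y^Tb_k)m_{3k}}{m_{2k}^2}b_k^*b_k^{*T}.$$

For $y=tb_k$, the first integrand in (4.1) is $-(s/p)(t^2/m_{2k}-t/m_{1k})$. The ratio $s/p$ does not depend on $t$, so the first integral vanishes. For $x=tb_k$,
$$\{v\Delta^{-1}-\Sigma(y)\}x=(y^Tb_k)\Big(\frac{t^2}{m_{2k}}-\frac{t\,m_{3k}}{m_{2k}^2}\Big)b_k^*.$$
This is zero on every ray with a single atom, so only $k=1$ contributes to the second integral.

Let $S_0$ be the projection orthogonal to $b_1$. Then $S_0x=0$ on the first ray, so $\beta(S_0)=0$, while $\mu^TS_0\mu>0$. For $S=I$ we have $\dot wsx+wx=0$ and $G(x)x=\mu$. Hence
$$\beta(I)=(\mu^T\Delta^{-1}b_1^*)(\mu^Tb_1)\Big(\frac{m_{11}m_{31}}{m_{21}^2}-1\Big).$$
The first factor is positive when the $b_k$ are close enough to orthonormal, and the second is positive. The third is positive by the strict Cauchy–Schwarz inequality. So (D.1) fails at this parameter, and therefore almost everywhere. ∎
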